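# Staircase Learning in News Dissemination

Claude

*Autonomous unpublished manuscript*

## Abstract

In Su's model of news dissemination, each new user is drawn from a ball of radius $\epsilon$ around the current estimate of the topic. We ask what the learning curve looks like when $\epsilon$ is small, and determine it for the stochastic Newton update with logistic feedback, in every dimension at least two. The curve is a staircase with infinitely many steps. Up to factors $\epsilon^{o(1)}$, the squared error rests at the levels $1,\epsilon,\epsilon^{3/2},\epsilon^{7/4},\dots$ and drops abruptly at the times $\epsilon^{-1},\epsilon^{-5/2},\epsilon^{-13/4},\dots$, whose exponents accumulate at $4$. As a consequence, the best radii form a discrete family. With $T$ users and $\epsilon=T^{-b}$, the total squared distance from the users to the topic is $T^{1/2+o(1)}$ exactly when $b$ is one of $1/2,1/3,2/7,4/15,\dots$ or their limit $1/4$. We also find the leading constant of the training regret.

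## 1 Introduction

A push system learns the topic of a news item from the users to whom it sends the item. In the model of [1], the system would like to pick the user whose interest vector equals its current estimate. Such a user may not exist, so the next user is drawn from a ball of small radius $\epsilon$ around the estimate. This radius is the only exploration in the model. The logarithmic regret bound stated in [1] is divided by a curvature constant that vanishes with $\epsilon$, so it does not describe a system that matches users well. We ask how such a system learns.

Without exploration, greedy least squares can converge to a wrong value [2, 3]. Smoothed analyses of greedy contextual bandits [4, 5] show that perturbations of size $\epsilon$ supply information of order $\epsilon^2T$ in every direction. This gives squared error $\tilde O(1/(\epsilon^2T))$. The same argument applies here, but we show that it has the wrong exponent throughout $\epsilon^{-1}\ll T\ll\epsilon^{-4}$. For the second-order version of stochastic gradient descent (SGD) [6, 7], the true behavior, up to factors $\epsilon^{o(1)}$, is as follows.

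| Number of users | Squared error |
|---|---|
| $T\ll\epsilon^{-1}$ | $1$ |
| $\epsilon^{-1}\ll T\ll\epsilon^{-5/2}$ | $\epsilon$ |
| $\epsilon^{-5/2}\ll T\ll\epsilon^{-13/4}$ | $\epsilon^{3/2}$ |
| $\epsilon^{-13/4}\ll T\ll\epsilon^{-29/8}$ | $\epsilon^{7/4}$ |
| $\cdots$ | $\cdots$ |
| $T\ge\epsilon^{-4}$ | $1/(\epsilon^2T)$ |

Here is the heuristic. Suppose the weakest directions carry information $S$. The vector along which the estimate moves is multiplied at each step by a random factor of mean one, and the radius keeps reseeding it at size $\epsilon/S$. An excursion lasts about $S^2$ steps. With probability about $\epsilon\sqrt S$, it reaches the size $S^{-3/2}$ needed to move the estimate by its own uncertainty. The estimate therefore stays in place for $N=S^{3/2}/\epsilon$ steps. After it moves, the data come to contain two clusters of $N$ users at distance $S^{-1/2}$, and the information jumps to $N/S=\sqrt S/\epsilon$. The main difficulty is to show that, in higher dimension, no direction is left at an intermediate level.

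Bursts under weak excitation are known in adaptive control [8]. Rare escapes [9] and heavy tails caused by multiplicative noise [10] are known for learning with a constant step size. The mechanism here is related, but those works do not give a learning curve of this kind.

## 2 Online Stochastic Optimization with a Small Radius

### 2.1 Problem Description

Fix $\tau\ge2$ and let $\mathcal F$ be the closed unit ball of $\mathbb R^\tau$. The topic $\theta^*$ is drawn from an arbitrary fixed density on $\mathcal F$. A user $x$ returns $y=1$ with probability $h(x^T\theta^*)$, where $h(u)=1/(1+e^{-u})$, and returns $y=0$ otherwise. The training loss is
$$L(\theta,(x,y))=-y\,x^T\theta+\log(1+e^{x^T\theta}).$$

We use the stochastic Newton update of [7] with the projection of [6]. The regularization $\lambda$ is fixed and exceeds a sufficiently large absolute constant.

> **Algorithm 1** Stochastic Newton with ball sampling
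>
> Initialize any $\theta_1\in\mathcal F$ and $V_1=\lambda I$. For $t=1,2,\dots$:
> 1. Draw $\xi_t$ uniformly from the unit ball. Expose $x_t=\theta_t+\epsilon\xi_t$ and observe $y_t$.
> 2. Set $\eta_t=y_t-h(x_t^T\theta_t)$, $w_t=h'(x_t^T\theta_t)$ and $V_{t+1}=V_t+w_tx_tx_t^T$.
> 3. Let $\theta_{t+1}$ be the projection of $\theta_t+\eta_tV_{t+1}^{-1}x_t$ onto $\mathcal F$ in the norm $\|z\|_{V_{t+1}}=(z^TV_{t+1}z)^{1/2}$.

The training regret against the true topic and the targeting loss are
$$R_T=\sum_{t\le T}\big[L(\theta_t,(x_t,y_t))-L(\theta^*,(x_t,y_t))\big],\qquad D_T=\sum_{t\le T}\|x_t-\theta^*\|^2.$$
A spamming event is a step with $x_t^T\theta^*<0$.

### 2.2 Main Result

Put $\beta_{-1}=0$ and $\beta_k=4-3\cdot2^{-k}$ for $k\ge0$. Define
$$f(\beta)=2-2^{1-k}\quad\text{if }\beta_{k-1}<\beta<\beta_k,\qquad f(\beta)=\beta-2\quad\text{if }\beta\ge4.$$

**Theorem 1.** *Fix $\beta>0$ different from every $\beta_k$, and let $T=\lceil\epsilon^{-\beta}\rceil$. As $\epsilon\to0$ the following hold, with each $o(1)$ tending to zero in probability.*

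*(a) $\|\theta_T-\theta^*\|^2=\epsilon^{f(\beta)+o(1)}$. The $\tau-1$ smallest eigenvalues of $V_T$ are all $\epsilon^{-f(\beta)+o(1)}$.*

*(b) $D_T=\epsilon^{-\max\{f(\beta),\,\beta-f(\beta)\}+o(1)}$.*

*(c) If $\beta>1$, no spamming event occurs between steps $\epsilon^{-1-o(1)}$ and $T$, and*
$$R_T=\Big(\frac12+\frac{(\tau-1)f(\beta)}{2\beta}+o(1)\Big)\log T.$$

**Corollary 2.** *Let $\epsilon=T^{-b}$ with $b>0$. Then $D_T=T^{1/2+o(1)}$ if $b=1/4$ or $b=2^{k-2}/(2^k-1)$ for some integer $k\ge1$. For every other $b$, the exponent of $D_T$ exceeds $1/2$.*

### 2.3 Conventions

By absolute continuity, we may take $\theta^*$ uniform on $\mathcal F$. Let $\ell=\log(1/\epsilon)$ and $B=(\log\ell)^2$. All times are capped at $n=\lceil\epsilon^{-\beta-5}\rceil$. Positive constants $c,C$ do not depend on $\epsilon$, and "w.h.p." means with probability tending to one.

A *slack factor* is a number $\exp((\log\ell)^C)$. For small $\epsilon$ it is below $e^{c\sqrt\ell}$, and in particular it is $\epsilon^{-o(1)}$. We write $X\lesssim Y$ if, for some slack factor $\Lambda$, w.h.p. $X\le\Lambda Y$ at all the times under discussion. We write $X\approx Y$ if also $Y\lesssim X$.

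Let $s_1(t)\le\dots\le s_\tau(t)$ be the eigenvalues of $V_t$, each nondecreasing in $t$. Put
$$P_t=V_t^{-1},\qquad q_t=w_tx_t^TP_tx_t\le1,\qquad g_t=P_t\theta_t.$$
For small $\epsilon$, all arguments of $h$ lie in $[-\log3,\log3]$. Hence $3/16\le h'\le1/4$ and $1/4\le|\eta_t|\le3/4$. For any unit vector $v$ chosen before $\xi_t$, the variable $v^T\xi_t$ has bounded density, so
$$|v^Tx_t|\ge c\epsilon\quad\text{with conditional probability at least }1/2.\tag{1}$$
Within one step we drop the index $t$ and mark time $t+1$ by a prime.

## 3 Properties of the Update

### 3.1 Decomposition of a Step

The optimality condition for the projection is
$$(I+\nu P')\theta'=\theta+\eta P'x,\tag{2}$$
where $\nu\ge0$, and $\nu=0$ unless $\|\theta'\|=1$.

**Lemma 3.** *We have $\det V'=(1+q)\det V$ and $P/(1+q)\preceq P'\preceq P$. Every set $A$ of steps satisfies $\sum_{t\in A}q_t\le C\log(2+|A|)$. If $\|P\|\le p$, then $g'$ is obtained in three substeps:*
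$$\text{(i) }\ \bar g=\frac{g+qr}{1+q},\qquad\text{(ii) }\ g^+=\bar g+\eta P'^2x=\bar g+\eta P'(\bar g+\tilde r),\qquad\text{(iii) }\ g'=(I+\nu P')^{-1}g^+.$$
*The vectors $r,\tilde r$ have norm at most $\epsilon p$ and are determined before $y$.*

*Proof.* The first claims follow from the rank-one update formulas, which also give $P'=P-wPxx^TP/(1+q)$ and $P'x=Px/(1+q)$. Deleting from $V$ the steps outside $A$ only increases $q_t$. The bound on the sum then follows from $q\le2\log(1+q)$ by telescoping determinants.

Put $\bar g=P'\theta=P'x-\epsilon P'\xi$. Then
$$\bar g=\frac g{1+q}-\epsilon\Big(P'-\frac P{1+q}\Big)\xi.$$
The matrix in brackets lies between $0$ and $qP/(1+q)$, which gives (i). Multiplying (2) by $P'$ gives (ii) and (iii), with $\tilde r=\epsilon P'\xi$. □

### 3.2 Confidence Bound and Change of Measure

Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law under which $y_t$ is instead drawn with mean $h(x_t^T\theta_t)$. Under $\mathbb Q$, the topic is independent of the data, and $\eta_t$ has conditional mean $0$ and variance $w_t$.

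**Lemma 4.** *(a) W.h.p., for all $t\le n$,*
$$\|\theta_t-\theta^*\|_{V_t}^2\le2B,\qquad\sum_{s<t}\nu_s\le B^2,\qquad\big|R_{t-1}-\tfrac12\log\det V_t\big|\le CB.$$
*(b) Every event $\mathcal E$ determined by the data satisfies $\mathbb P(\mathcal E)\le e^{CB}\mathbb Q(\mathcal E)+o(1)$.*

*(c) $\mathbb P\big(\|\theta_t-\theta^*\|^2\le e^{-B^2}/s_1(t)\big)\to0$, uniformly in $t\le n$.*

*Proof.* We start from the usual potential of [6]. Put
$$E_t=\|\theta_t-\theta^*\|^2_{V_t},\qquad u_t=x_t^T(\theta^*-\theta_t),\qquad\Delta_t=w_tu_t^2-2\eta_tu_t+\frac{\eta_t^2}{w_t}\frac{q_t}{1+q_t}.$$
Expanding the square and using (2) gives
$$E_{t+1}+2(1-\|\theta^*\|)\nu_t\le E_t+\Delta_t.\tag{3}$$

Let $A=\{t\le n:q_t\ge\ell^{-3}\}$. By Lemma 3, $|A|\le C\ell^4$ and $\sum_Aq_t\le C\log\ell$. Under $\mathbb P$, given $\theta^*$, the past and $x_t$, the mean of $\eta_tu_t$ is at least $3u_t^2/16$. Let $\eta^0_t$ be $\eta_t$ minus its conditional mean. By Hoeffding's lemma, $\exp\big(\frac18\sum(-2\eta_t^0u_t-u_t^2/16)\big)$ is a supermartingale, whether we sum over all steps or over $A$. Since $\eta_t^2/w_t\le3$, the maximal inequality gives, w.h.p. for all $t$,
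$$\sum_{s<t}\Big(\Delta_s+\frac{u_s^2}{16}\Big)\le C\ell,\qquad\sum_{s<t,\,s\in A}\Big(\Delta_s+\frac{u_s^2}{16}\Big)\le C\log\ell.\tag{4}$$
With (3), this yields $E_t+\sum_{s<t}u_s^2\le C\ell$. Outside $A$ we thus have $|u_t|\le C/\ell$. The sums of $|u_t|^3$ and $q_t|u_t|$ outside $A$ are therefore $O(1)$, and the sum of $q_t^2$ is $O(\ell^{-2})$.

By Taylor's formula, the regret of step $t$ is
$$l_t=\eta_tu_t-\frac{w_tu_t^2}2+O(|u_t|^3)=-\frac{\Delta_t}2+\frac{\eta_t^2}{2w_t}\frac{q_t}{1+q_t}+O(|u_t|^3).\tag{5}$$
The conditional mean of $\eta_t^2/w_t$ is $1+O(|u_t|)$. Put $Y_t=\sum_{s<t,\,s\notin A}\Delta_s$. Doob's inequality gives, w.h.p. for all $t$,
$$\sum_{s<t,\,s\notin A}l_s=-\tfrac12Y_t+\tfrac12\log\det V_t+O(\log\ell).\tag{6}$$

We claim that w.h.p. $Y_t\le B$ for all $t$. Let $\mathbb Q'$ draw $y_t$ from the true law for $t\in A$, and as under $\mathbb Q$ otherwise. The left side of (6) is $\log(d\mathbb P/d\mathbb Q')$ at time $t$. Under $\mathbb Q'$, the conditional density of $\theta^*$ given all the data has a $C|A|$-Lipschitz logarithm on $\mathcal F$. This density is therefore at most $\ell^C$.

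Consider the event that $Y_t$ first exceeds $B$ at a time when $\det V_t\in[2^i,2^{i+1})$, with (4) and (6) valid until then. On this event the likelihood ratio is at most $e^{-B/2}\ell^C2^{i/2}$. Also $E_{t_i}\le C\ell$, where $t_i$ is the first time with $\det V_t\ge2^i$. This places $\theta^*$ in an ellipsoid of volume at most $\ell^C2^{-i/2}$, determined by the data. The event thus has $\mathbb P$-probability at most $e^{-B/2}\ell^C$. Summing over the $O(\ell)$ values of $i$ proves the claim.

Now (3) and (4) give
$$E_t+2(1-\|\theta^*\|)\sum_{s<t}\nu_s+\frac1{16}\sum_{s<t,\,s\in A}u_s^2\le2B,\qquad-E_1\le\sum_{s<t}\Delta_s\le2B.$$
W.h.p. $1-\|\theta^*\|\ge1/B$, which proves the first two bounds in (a). Adding (5) over $A$ to (6) proves the third.

When (a) holds at time $t$, we have $d\mathbb P/d\mathbb Q=e^{R_{t-1}}\le e^{CB}\sqrt{\det V_t}$, and $\theta^*$ lies in an ellipsoid of volume $CB^{\tau/2}/\sqrt{\det V_t}$. Integrating over $\theta^*$ with $t=n$ gives (b). The event in (c) occupies a fraction at most $Ce^{-B^2/2}$ of that ellipsoid, which gives (c). □

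From now on, stopping times refer to the filtration generated by $x_1,y_1,\dots,y_{t-1},x_t$, and $\mathbb E_t$ is the corresponding conditional expectation **under $\mathbb Q$**. The symbol $\lesssim$ still refers to $\mathbb P$.

**Lemma 5.** *Let $X_t,b_t,c_t\ge0$ be adapted, with $\mathbb E_tX_{t+1}\le X_t-b_t+c_t$ for $\rho\le t<\sigma$, where $\rho\le\sigma$ are stopping times. If $X_\rho+\sum_{\rho\le t<\sigma}c_t\lesssim Y$ for a deterministic $Y>0$, then*
$$\max_{\rho\le t\le\sigma}X_t+\sum_{\rho\le t<\sigma}b_t\lesssim Y.$$

*Proof.* Let $\Lambda$ be the slack factor in the hypothesis. Stop before $X_\rho+\sum c_s$ exceeds $\Lambda Y$. On $\{X_\rho\le\Lambda Y\}$, the process $X_t+\Lambda Y+\sum_{\rho\le s<t}(b_s-c_s)$ is then a nonnegative $\mathbb Q$-supermartingale. It exceeds $e^{B^2}\Lambda Y$ with $\mathbb Q$-probability at most $2e^{-B^2}$. Apply Lemma 4(b). □

### 3.3 Scales of a Plateau

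Define
$$S_0=1,\qquad S_{k+1}=\sqrt{S_k}/\epsilon,\qquad N_k=S_kS_{k+1}.$$
Then $S_k=\epsilon^{-(2-2^{1-k})}$ and $N_k=\epsilon^{-\beta_k}$. Until Section 6 we fix $k$ and write $S=S_k$ and $N=N_k$. Note that $S^2/N=\epsilon\sqrt S=\epsilon^{2^{-k}}$. We assume
$$s_1(t)\gtrsim S\quad\text{for }t\ge S^2.\tag{7}$$
This is trivial for $k=0$ and will follow by induction in general.

By Lemma 4, both $\theta_t$ and $x_t$ are within distance $\lesssim S^{-1/2}$ of $\theta^*$ for $t\ge S^2$. For $t\ge t_0:=\lceil2S^2\rceil$, let $\bar x_t$ be the mean of $x_s$ over $t/2\le s<t$. Then $V_t\succeq\frac t{16}\bar x_t\bar x_t^T$, so
$$\|\bar x_t\|_{P_t}\le4/\sqrt t.\tag{8}$$
Hence $\|\theta_t\|_{P_t}\lesssim1/S$ and $\|g_t\|\lesssim S^{-3/2}$. We can therefore fix deterministic numbers $p\approx1/S$ and $\Gamma\approx S^{-3/2}$, with $p\le1/\lambda$, such that w.h.p.
$$\|P_t\|\le p,\qquad\|g_t\|\le\Gamma\qquad(t\ge t_0).\tag{9}$$
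Put $a=\epsilon p$, so that $a/\Gamma\approx\epsilon^{2^{-k}}$.

Every process below is stopped when (9) first fails, or at once if a bound on its starting state fails. W.h.p. this changes nothing.

## 4 Length of a Plateau

This section shows that when one eigenvalue grows linearly, all smaller eigenvalues stay in place for about $N$ steps.

**Proposition 6.** *Let $2\le j\le\tau$, and let $\rho$ be a stopping time with $t_0\le\rho\lesssim N$. Suppose that*
$$s_{j-1}(\rho)\lesssim S,\qquad s_j(\rho+u)\gtrsim s_j(\rho)\,u/S^2\quad(0\le u\le N).\tag{10}$$
*Then $s_{j-1}(\rho+u)\lesssim S$ for some deterministic $u\le N$ with $u\approx N$.*

Let $K$ be a sufficiently large slack factor and put $\rho_1=\rho+\lceil KS^2\rceil$. In the proof, the factors hidden in $\lesssim$ do not depend on $K$, so $K$ can be chosen to dominate them.

### 4.1 Entering the Plateau

We use one matrix fact. If $\varphi$ is smooth and monotone, then $s\mapsto z^T\varphi(M+szz^T)z$ is monotone in the same sense. Indeed, by the Daleckii–Krein formula [11, Chapter V], its derivative is $\sum_{i,l}z_i^2z_l^2\,\varphi[\lambda_i,\lambda_l]$. Here coordinates are taken in an eigenbasis of $M+szz^T$, and $\varphi[\cdot,\cdot]$ is the divided difference at its eigenvalues.

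**Lemma 7.** *At time $\rho_1$ we have $s_{j-1}\lesssim S$ and $g^T(P/p)^{1/2}g\lesssim\Gamma^2/K^2$.*

*Proof.* Let $m=\lceil\sqrt\ell\,\rceil$ and $\delta^2=ma\Gamma$, so that $a\le\delta\le\epsilon^c\Gamma$. Let $\pi_0,\dots,\pi_m$ be probability weights proportional to $3^{-i}$. Write $\langle\cdot\rangle$ for the average with these weights, and note that $1/4\le\langle i\rangle\le1/2$. Define
$$M_i=g^T(P/p)^ig+\delta^2,\qquad G=\prod_{i=0}^mM_i^{\pi_i/2},\qquad\omega=\delta/\sqrt{M_m}\le1.$$
As a function of real $i\ge0$, $M_i$ is nonincreasing and log-convex. Therefore
$$M_{1/2}\le G^2\le M_0^{1-\langle i\rangle/m}M_m^{\langle i\rangle/m}.$$
Using $\omega\le\omega^{\langle i\rangle/(8m)}$, we obtain, whenever $\|g\|\le\Gamma$,
$$G^{1/8}(\omega+\pi_m)\le e^{-c\sqrt\ell}\,\Gamma^{1/8}.\tag{11}$$
We follow $G$ through the substeps of Lemma 3. A bar denotes values at $(\bar g,P')$, and a plus denotes values at $(g^+,P')$.

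*Substep (i).* The matrix $E=(P'/p)^i-(P/p)^i$ has norm at most $iq$. The matrix fact gives $(Px)^TE(Px)\le0$. Since $\|Px-g\|\le a$, we get $g^TEg\le3iqa\Gamma$. Hence $(1+q)^2\bar M_i\le M_i+Cq\delta^2$ for $i\le m$, and
$$(1+q)\bar G\le(1+Cq\omega)G.$$
Also $\|\bar g\|\le\Gamma$, so (11) applies to the barred values.

*Substep (ii).* The vector $Z=((P'/p)^{i/2}\bar g,\delta)$ has squared norm $\bar M_i$. It moves by $\eta$ times a vector within $2p\delta\le2p\bar\omega\|Z\|$ of $((P'/p)^{i/2}P'\bar g,\,p\delta)$. Put $\mu_i=p\bar M_{i+1}/\bar M_i\le p$. Then
$$M_i^+=\bar M_i(1+2\eta\alpha_i+\eta^2\zeta_i),$$
where
$$\alpha_i=\mu_i+O(p\bar\omega),\qquad\zeta_i=\mu_i\mu_{i+1}+O(p^2\bar\omega),\qquad\alpha_i^2\le\zeta_i\le9p^2.$$
Since $\mu_i\mu_{i+1}\le\frac{\sqrt3}2(\mu_i^2+\mu_{i+1}^2/3)$, the choice of weights gives
$$\langle\zeta\rangle\le\sqrt3\,\langle\alpha^2\rangle+Cp^2(\bar\omega+\pi_m).$$
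Taylor's formula gives, with an absolute constant in the remainder,
$$\mathbb E_t(G^+/\bar G)^{1/8}=1+\frac w8\Big(\frac{\langle\zeta\rangle}2-\langle\alpha^2\rangle+\frac{\langle\alpha\rangle^2}{16}\Big)+O(p\langle\zeta\rangle).$$
Now $\frac{\sqrt3}2-1+\frac1{16}<0$, and $p\le1/\lambda$ is small. So the right side is at most $1+Cp^2(\bar\omega+\pi_m)$.

*Substep (iii).* This cannot increase any $M_i$.

Put $d_t=\min\{K^2,\det V_t/\det V_\rho\}$ and $X_t=(d_tG_t)^{1/8}$. Since $d_{t+1}\le(1+q_t)d_t$, the three estimates and (11) give
$$\mathbb E_tX_{t+1}\le X_t+CKe^{-c\sqrt\ell}(q_t+p^2)\Gamma^{1/8}.$$
The error terms up to time $\rho_1$ sum to $o(\Gamma^{1/8})$. By Lemma 5,
$$M_{1/2}(t)\lesssim\Gamma^2/d_t^2\qquad(\rho\le t\le\rho_1).\tag{12}$$

It remains to control $b_t=s_{j-1}(t)/S$. Along the segment $V+sxx^T$, $0\le s\le w$, the eigenvalue $s_{j-1}$ has derivative $(v^Tx)^2$ almost everywhere, with $v$ a corresponding unit eigenvector. This is at most $s_{j-1}^{5/2}\,x^T(V+sxx^T)^{-5/2}x$. The matrix fact therefore gives
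$$s_{j-1}(t+1)-s_{j-1}(t)\le(2Sb_t)^{5/2}x^TP^{5/2}x\le C(Sb_t)^{5/2}p^{1/2}M_{1/2}(t).$$
Write $t=\rho+u$. As long as $b_t\le K$, (10) gives $d_t\gtrsim(1+u/S^2)b_t$. With (12), this yields
$$\sqrt{b_{t+1}}-\sqrt{b_t}\lesssim S^{-2}(1+u/S^2)^{-2}.$$
The right side has bounded sum. Hence $b_t\lesssim1$, and for large $K$ it never reaches $K$. Finally $d_{\rho_1}\gtrsim K$, so (12) gives the second claim. □

### 4.2 Staying on the Plateau

*Proof of Proposition 6.* Put $\kappa=K^{-1/2}$. For $i<j$, let $v_i$ be orthonormal eigenvectors of $P_{\rho_1}$ with eigenvalues $p_i=1/s_i(\rho_1)\approx p$. Let $\sigma$ be the first $t\ge\rho_1$ such that
$$\sum_{s=\rho_1}^t(\|g_s\|^2+a^2)>\kappa p,\tag{13}$$
capped at $\rho_1+\lfloor\kappa N\rfloor$. For $t\le\sigma$ we have $\|P_t-P_{\rho_1}\|\le\kappa p$, and hence $s_{j-1}(t)\le2s_{j-1}(\rho_1)$. It suffices to show that w.h.p. $\sigma$ equals its cap.

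By (10), $s_j(\rho_1+u)\gtrsim KS+u/S$. In particular $1/s_j(\rho_1)\le\kappa p$. On $[\rho_1,\sigma]$ we also have $\sum\theta_t^TP_t\theta_t\le C\sum q_t+2\epsilon^2pN\lesssim1$. Put $\psi_t=(\theta_t^TP_t\theta_t/s_j(t))^{1/2}$. These bounds and Cauchy–Schwarz give
$$\sum\psi_t^2\lesssim\kappa^2/S,\qquad\sum\psi_t\lesssim\sqrt S.\tag{14}$$

Define
$$\phi_i(g)=\|(v_i^Tg,\ \kappa g,\ a)\|,\qquad\Phi_t=\sum_{i<j}\phi_i(g_t)^{1-1/\ell}.$$
Since $\epsilon^4\le\phi_i\le C$, the exponent changes $\phi_i$ by only a constant factor. Lemma 7 gives $\Phi_{\rho_1}\lesssim\kappa\Gamma$.

The component of $g_t$ along the eigenvectors of $s_j(t),\dots,s_\tau(t)$ has norm at most $\psi_t$. The other component has norm at most
$$s_{j-1}(t)\|P_tg_t\|\le s_{j-1}(t)\,p\Big(\sum_{i<j}|v_i^Tg_t|+2\kappa\|g_t\|\Big).$$
For large $K$ we conclude, with a slack factor $\Lambda$ independent of $K$, that
$$\|g_t\|\le\Lambda\Phi_t+2\psi_t\qquad(\rho_1\le t\le\sigma).\tag{15}$$

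Now let $t<\sigma$. By convexity, substep (i) increases $\phi_i$ by at most $2qa$. In substep (ii), the vector $Z=(v_i^T\bar g,\kappa\bar g,a)$ becomes $Z^+=(1+\eta p_i)Z+\eta e$, where
$$e=\big(v_i^T(P'-P_{\rho_1})\bar g+v_i^TP'\tilde r,\ \ \kappa(P'-p_iI)\bar g+\kappa P'\tilde r,\ \ -p_ia\big).$$
Thus $\|e\|\le3p(\kappa\|\bar g\|+a)\le5p\|Z\|$, and
$$\|Z^+\|\le\|Z\|\Big(1+\eta\Big(p_i+\frac{Z^Te}{\|Z\|^2}\Big)+\frac{\|e\|^2}{\|Z\|^2}\Big).$$
For $|z|\le1/2$ we have $(1+z)^{1-1/\ell}\le1+(1-1/\ell)z-cz^2/\ell$. It follows that
$$\mathbb E_t\|Z^+\|^{1-1/\ell}\le(1-cp_i^2/\ell)\|Z\|^{1-1/\ell}+Cp^2(\kappa\|g\|+a).$$
In substep (iii) we have $\|g'\|\le\|g^+\|$ and
$$(1+\nu p_i)v_i^Tg'=v_i^Tg^+-\nu v_i^T(P'-P_{\rho_1})g'.$$
So $\phi_i$ grows by a factor at most $1+\nu$.

Combine the substeps and substitute (15). For large $K$, the term $Cp^2\kappa\Lambda\Phi_t$ is absorbed by the negative drift, leaving
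$$\mathbb E_t[e^{-\nu_t}\Phi_{t+1}]\le(1-cp_{j-1}^2/\ell)\Phi_t+C(aq_t+ap^2+\kappa p^2\psi_t).$$
By (14) and $ap^2N\approx\Gamma$, the additive terms sum to $\lesssim\kappa\Gamma$. Apply Lemma 5 to $\Phi_t\exp(-\sum_{\rho_1\le s<t}\nu_s)$, and recall that $\sum\nu_s\le B^2$. We obtain
$$\max\Phi_t\lesssim\kappa\Gamma,\qquad\sum\Phi_t\lesssim\kappa\Gamma S^2.$$
By (14) and (15), the sum in (13) at $t=\sigma$ is then
$$\lesssim\kappa^2\Gamma^2S^2+\kappa^2/S+a^2N\lesssim\kappa^2p.$$
For large $K$ this is below $\kappa p$, so $\sigma$ equals its cap. Fixing such a $K$ proves the proposition. □

## 5 End of a Plateau

Next we show that, within about $N$ steps, one more eigenvalue starts to grow linearly.

**Proposition 8.** *Let $1\le j\le\tau$, and let $\rho$ be a stopping time with $t_0\le\rho\lesssim N$ and $s_j(\rho)\lesssim S$. If $j<\tau$, suppose also that $\rho\gtrsim N$ and $s_{j+1}(\rho)\gtrsim N/S$. Then there is a stopping time $\sigma$ with $\rho\le\sigma\lesssim N$ such that*
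$$s_j(\sigma)\lesssim S,\qquad s_j(\sigma+u)\gtrsim u/S\quad(0\le u\le N).$$

*Proof.* Let $U$ be the span of the eigenvectors of $s_1(\rho),\dots,s_j(\rho)$. Let $z_t$ be the orthogonal projection of $\theta_t$ on $U$, let $\Sigma_t$ be the compression of $P_t$ to $U$, and put $\chi_t=z_t^T\Sigma_t^{-1}z_t$. Define $\sigma$ as the first $t\ge\rho$ with
$$\chi_t\ge32B\qquad\text{or}\qquad\lambda_{\min}(\Sigma_t)\le e^{-B^5}/s_j(\rho).$$
Since $\Sigma_{t+1}\succeq\Sigma_t/2$, the min-max principle gives
$$1/s_j(t)\ge\lambda_{\min}(\Sigma_t)\gtrsim1/S\qquad(\rho\le t\le\sigma).\tag{16}$$

*Step 1: $\sigma\lesssim N$.* Let $F(g)=\int_0^{\|g\|}\arctan(r/a)\,dr$. This function is $2$-Lipschitz, and its Hessian is at least $a(\|g\|^2+a^2)^{-1}I$. Put $J_t=F(g_t+\eta_tP_{t+1}^2x_t)-F(g_t)$. Since $\|P'^2x\|\le p(\|g\|+a)$,
$$\mathbb E_tJ_t\ge c\,a\,\frac{\|P'^2x\|^2}{(\|g\|+a)^2}.\tag{17}$$
By Lemma 3, $\|g'-g-\eta P'^2x\|\le(2q+\nu)\Gamma$. Telescoping $F(g_t)$ gives $\sum_{\rho\le t<\sigma}J_t\lesssim\Gamma$.

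We also have $\sum\|P_{t+1}x_t\|^2\le C\operatorname{tr}P_\rho\le Cp$. So the $\mathbb Q$-martingale $\sum(J_t-\mathbb E_tJ_t)$ has second moment at most $Cp^3$. Chebyshev's inequality and Lemma 4(b) give
$$\sum_{\rho\le t<\sigma}\mathbb E_tJ_t\lesssim\Gamma.\tag{18}$$

Call a step *useful* if $q_t\le1/N$ and $|v^Tx_t|\ge c\epsilon$, where $v$ is a unit eigenvector for $s_1(t)$. At a useful step, let $\gamma$ be the component of $Px$ along the eigenvectors of $s_1(t),\dots,s_j(t)$. Then $\|\gamma\|\gtrsim a$. If $j<\tau$, the other component has norm at most $(x^TPx/s_{j+1})^{1/2}\lesssim\sqrt S/N\approx a$. Hence $\|Px\|+\|g\|+a\lesssim\|\gamma\|$, and by (16),
$$\|P'^2x\|\ge\frac{(Px)^TP(Px)}{4\|Px\|}\gtrsim\frac{\|g\|+a}S.$$
By (17) and (18), the number of useful steps in $[\rho,\sigma)$ is $\lesssim\Gamma S^2/a\approx N$.

At most $C\ell N$ steps have $q_t>1/N$. By (1), Azuma's inequality and a union bound, w.h.p. the second condition for usefulness holds on at least a quarter of every time interval of length at least $\ell^2$. Thus $\sigma-\rho\lesssim N$.

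*Step 2: w.h.p. $\chi_\sigma\ge32B$.* In one step, let $\gamma$ now denote the projection of $P'x$ on $U$. Then $\Sigma=\Sigma'+w(1+q)\gamma\gamma^T$. Put
$$b=z^T\Sigma'^{-1}\gamma,\qquad d=\gamma^T\Sigma'^{-1}\gamma\le x^TP'x\le1.$$
Before the projection onto $\mathcal F$, the new value of $\chi$ is $\chi^+=\|z+\eta\gamma\|^2_{\Sigma'^{-1}}$. The rank-one formulas give
$$\chi^+\ge\chi+\frac{b^2}8+2\eta b+\frac d{16},\qquad\log\frac{\det\Sigma}{\det\Sigma'}\le d.$$
By (2), $\sqrt{\chi^+}\le\sqrt{\chi'}+\nu\|\theta'\|_{P'}\le\sqrt{\chi'}+\nu$.

By Hoeffding's lemma, $\exp\big(-\frac14\sum(2\eta b+b^2/8)\big)$ is a $\mathbb Q$-supermartingale. By Lemma 4(b), the sum in it is w.h.p. at least $-4B^2$. If $\chi_\sigma<32B$, then the second stopping condition holds, which forces $\sum d\ge B^5$. Summing the inequalities above and using $\sum\nu_t\le B^2$ gives
$$32B\ge B^5/16-4B^2-CB^4.$$
This is false for small $\epsilon$.

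*Step 3: linear growth.* Let $v\in U$ be the unit vector along $\Sigma_\sigma^{-1}z_\sigma$. Then
$$v^T\theta_\sigma=\sqrt{\chi_\sigma}\,\|v\|_{P_\sigma}\ge4\sqrt{2B}\,\|v\|_{P_\sigma}.$$
Lemma 4 gives $|v^T(\theta_t-\theta^*)|\le\sqrt{2B}\,\|v\|_{P_\sigma}$ for all $t\ge\sigma$. By (16), $v^Tx_t\gtrsim S^{-1/2}$ for all $t\ge\sigma$.

Fix $1\le u\le N$. Let $\bar x$ be the mean of $x_\sigma,\dots,x_{\sigma+u-1}$, and let $\bar x^\perp$ be its component in $U^\perp$. If $j=\tau$ this component is zero. Otherwise, (8) gives
$$\|\bar x^\perp\|_{P_\rho}\le\|\bar x_\rho\|_{P_\rho}+\frac{\|\bar x-\bar x_\rho\|}{\sqrt{s_{j+1}(\rho)}}\lesssim N^{-1/2}.$$
Take any $\zeta=\alpha v+\zeta^\perp$ with $\zeta^\perp\in U^\perp$ and $\|\zeta\|_{V_{\sigma+u}}=1$. Then $|\zeta^T\bar x|\le C/\sqrt u$. Since $U$ is invariant under $V_\rho$, we also have $\|\zeta^\perp\|_{V_\rho}\le1$. Therefore
$$|\alpha|\,v^T\bar x\le C/\sqrt u+\|\bar x^\perp\|_{P_\rho}\lesssim u^{-1/2},\qquad\|\zeta^\perp\|^2\lesssim S/N.$$
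So $\|\zeta\|^2\lesssim S/u$. The space $\mathbb Rv+U^\perp$ has dimension $\tau-j+1$, and the min-max principle gives $s_j(\sigma+u)\gtrsim u/S$. □

## 6 Bound Error and Regret by the Spectrum

**Lemma 9.** *For every $k\ge0$ there are deterministic times $N_k^-\approx N_k^+\approx N_k$ such that*
$$s_{\tau-1}(N_k^-)\lesssim S_k,\qquad s_1(N_k^+)\gtrsim S_{k+1}.$$

*Proof.* We use induction on $k$. For $k\ge1$, assumption (7) follows from the case $k-1$, because $N_{k-1}/S_k^2$ is a positive power of $\epsilon$. Lemma 4 and the earlier cases also give, for every $T\le n$,
$$D_T\lesssim\epsilon^2T+\sum_{t\le T}\frac1{s_1(t)}\lesssim\sum_{i<k}\frac{N_i}{S_i}+\frac T{S_k}\lesssim S_k+\frac T{S_k}.\tag{19}$$
Restricting $V_{T+1}$ to the hyperplane orthogonal to $\theta^*$ shows that
$$s_{\tau-1}(T+1)\le\lambda+D_T.\tag{20}$$

We first arrange (10) with $j=\tau$. For $k=0$, apply Proposition 8 with $j=\tau$ and $\rho=t_0$, and use the stopping time it provides.

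For $k\ge1$, take $\rho=t_0$. Then (19) and (20) give $s_{\tau-1}(\rho)\lesssim S_k$. After time $N_0^+$ we have $\|x_t-\theta^*\|\lesssim\sqrt\epsilon$, while $\|\theta^*\|\gtrsim1$. Taking traces gives
$$s_\tau(t)\approx t\qquad(t\ge2N_0^+),\tag{21}$$
which completes (10).

Proposition 6 now yields a stopping time $\rho\approx N_k$ with $s_{\tau-1}(\rho)\lesssim S_k$. By monotonicity, this gives $N_k^-$. By (10), the same stopping time satisfies, with $j=\tau-1$,
$$\rho\approx N_k,\qquad s_j(\rho)\lesssim S_k,\qquad s_{j+1}(\rho)\gtrsim S_{k+1}.\tag{22}$$

Given (22), apply Proposition 8. If $j\ge2$, its conclusion implies (10) at time $\sigma$. Proposition 6 then gives (22) with $j-1$ in place of $j$. When $j=1$, Proposition 8 gives $s_1(\sigma+\lfloor N_k\rfloor)\gtrsim S_{k+1}$, which provides $N_k^+$. □

*Proof of Theorem 1.* First let $\beta_{k-1}<\beta<\beta_k$. Lemma 9 and monotonicity give $s_1(T)\approx s_{\tau-1}(T)\approx S_k$. Lemma 4(a) and (c) give $\|\theta_T-\theta^*\|^2\approx1/s_1(T)$. This proves (a).

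The upper bound in (b) is (19). By Lemma 4(c) and Markov's inequality, w.h.p. at least half of the steps $t\le T$ have $\|\theta_t-\theta^*\|^2\gtrsim1/S_k$. Since $\epsilon^2S_k$ is a positive power of $\epsilon$, we get $D_T\gtrsim T/S_k$. For $k\ge1$, (20) also gives $D_T\gtrsim S_k$. This proves (b).

Next let $\beta\ge4$. Apply (1) and Azuma's inequality on a net of the unit sphere whose mesh is a small multiple of $\epsilon$. The net has $e^{O(\ell)}$ points, so w.h.p. $s_1(t)\ge c\epsilon^2t$ for all $t\ge\ell^2$. The first inequality in (19) then gives $D_T\lesssim\epsilon^{-2}+\epsilon^2T\lesssim\epsilon^2T$. With (20),
$$s_1(T)\approx s_{\tau-1}(T)\approx D_T\approx\epsilon^2T.$$
Parts (a) and (b) follow as before.

Finally, let $\beta>1$. Part (a) and (21) give
$$\log\det V_{T+1}=\big(\beta+(\tau-1)f(\beta)+o(1)\big)\ell.$$
Lemma 4(a) turns this into the formula for $R_T$. After time $N_0^+$ we have $\|x_t-\theta^*\|<\|\theta^*\|$ w.h.p., so $x_t^T\theta^*>0$. This proves (c). □

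*Proof of Corollary 2.* Put $\beta=1/b$. The function $\max\{f(\beta),\beta-f(\beta)\}$ has the same limit $2-2^{-k}>\beta_k/2$ on both sides of $\beta_k$. Since $D_T$ is monotone in $T$, Theorem 1(b) extends to these points by continuity. Elsewhere the function is at least $\beta/2$, with equality exactly when $f(\beta)=\beta/2$. The solutions are $\beta=4$ and $\beta=4-2^{2-k}$ for $k\ge1$. □

## 7 Conclusion

When users are sampled close to the current estimate, the stochastic Newton method learns in jumps. Until time $\epsilon^{-4}$, most of its information comes from rare displacements of the estimate, which the sampling radius triggers. We found the exponents of all jump times and plateau heights, and they do not depend on the number of topics.

The theorem assumes a fixed dimension, a topic drawn from a density on the unit ball, and a sufficiently large fixed regularization. It does not cover SGD with scalar step sizes, and it does not give the distribution of the jump times within their windows of relative width $\epsilon^{-o(1)}$.
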